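\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ex}{\mathcal E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Reg}{\operatorname{Reg}}

\title{Euclidean Wasserstein Barycenters Have Linear Sample Complexity,\\
but the Empirical Barycenter Needs Superpolynomially Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

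\begin{abstract}
We study how many measures are needed to learn a population Wasserstein barycenter on the unit ball of $\R^d$. We show that the standard estimator, the empirical barycenter, can need superpolynomially many. With as many as $d^{c\ln d/\ln\ln d}$ samples, it can be unique and still have constant excess risk with high probability. The estimation problem itself is much easier. For every $d\geq2$ and every sample size $n$, we prove that the minimax excess risk is $\min(1,\sqrt{d/n})$ up to absolute constants, and that the same rate governs online learning against arbitrary sequences of measures. Both lower bounds start from the obstruction to finite-time mean estimation that Blanchard and Jaillet constructed in an abstract metric space. We realize it in Euclidean optimal transport, using algebraic-geometry codes and matching vectors.
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}
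In many statistical problems, each observation is itself a probability measure, such as an image, a point cloud or a posterior distribution. The usual average of such data is the Wasserstein barycenter \cite{AC}. Given a population $P$ of measures on $\R^d$, a barycenter is a minimizer of the risk
\[
F_P(\nu)=\E_{\mu\sim P}\,W_2^2(\nu,\mu).
\]
The statistician observes independent measures $\mu_1,\ldots,\mu_n\sim P$. The standard estimator is the \emph{empirical barycenter}, which minimizes $\sum_iW_2^2(\nu,\mu_i)$.

For the mean of a bounded random vector, the empirical mean is optimal and the dimension plays no role. We ask what remains of these two facts for barycenters, assuming only bounded support.

\medskip
\noindent\textbf{Question 1:} Does the empirical barycenter reach small excess risk with a number of samples polynomial in $d$?

\smallskip
\noindent\textbf{Question 2:} What is the best excess risk of any estimator, as a function of both $d$ and $n$?

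\subsection{Finite-time mean estimation}
Our approach comes from universal regression. Blanchard and Jaillet \cite{BJ} showed that regression with adversarial responses is governed by one property of the value space, which they call F-TiME. It asks that an online learner can approach the average loss of the best fixed point within a horizon chosen in advance.

They also built a bounded metric space where this fails \cite[Section 5.1]{BJ}. Some of its points store a long string of bits. Other points act as questions: the distance from a question to a string depends on one bit of the string. In hindsight, a single string answers all the questions correctly, while past questions tell the learner nothing about the next one.

In that example all distances can be assigned by hand. Wasserstein space offers much less freedom. A learner can mix or interpolate candidate predictions, and the stored information has to fit in $d$ coordinates at a constant scale. We show that the obstruction nevertheless appears in two forms. A single \emph{atom} of a barycenter can store $\Omega(d)$ bits, which limits all estimators. The \emph{distribution} of the atoms can store superpolynomially many bits, which allows the empirical barycenter to memorize its sample.

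\subsection{Related works on Wasserstein barycenters}
Empirical barycenters are consistent \cite{LL}. The known rates require additional structure. Ahidar-Coutrix, Le Gouic and Paris \cite{ALP} obtained rates whose exponent deteriorates with $d$. Le Gouic, Paris, Rigollet and Stromme \cite{LPRS} proved a dimension-free parametric rate when the transport potentials from the barycenter are $\alpha$-strongly convex and $\beta$-smooth with $\beta-\alpha<1$. Carlier, Delalande and M\'erigot \cite{CDM} proved the rate $n^{-1/30}$ in $W_2$ for regular measures, with a constant depending on $d$ and on the regularity. These results leave Question 1 open.

For measures on a fixed finite set, Dvinskikh \cite{Dvi} analyzed entropic mirror descent and regularized empirical minimization. Running mirror descent on a net of the ball gives excess risk $O(\sqrt{d\ln n/n})$. Our upper bound only removes the logarithm from this, and our main contribution to Question 2 is the lower bound. Online learning in Wasserstein space under geometric assumptions appears in \cite{Par}. A separate line of work, for example \cite{LZC}, treats the error caused by observing each measure through a sample. Here each measure is observed exactly, so our lower bounds do not come from that source of error.

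\subsection{Related works in convex learning and cryptography}
Empirical risk minimization can fail in stochastic convex optimization \cite{SSSS,Fel}. Recent examples encode the whole sample in a few coordinates and use this encoding to steer the learner to a bad solution \cite{SSK,BL}. We borrow that idea. Those works design the loss function, whereas our loss is fixed and only the measures can be chosen.

Several other tools are known. Uniform measures on cosets of codes were used to study transportation metrics by Khot and Naor \cite{KN}. Multiplicative secret sharing from algebraic-geometry codes is due to Chen and Cramer \cite{CC}. Matching vectors modulo $6$ are due to Grolmusz \cite{Gro}, building on \cite{BBR}. The way we combine them with characters comes from private information retrieval \cite{DG} and conditional disclosure of secrets \cite{LVW}. The shifted array of Section \ref{sec:force} is a version of the one-time truth table of \cite{IKMOP}.

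\subsection{Contributions}

\subsubsection{The empirical barycenter}
We answer Question 1 negatively. For every large $n$, we construct a population in dimension $n^{o(1)}$ whose empirical barycenter has constant excess risk with high probability. The ground space is Euclidean, the cost is quadratic and the measures have smooth densities. In particular the empirical barycenter is unique, so no rule for breaking ties can repair it.

\subsubsection{The minimax rate}
We answer Question 2 up to absolute constants. For small $\epsilon$, excess risk $\epsilon$ requires and can be reached with $\Theta(d/\epsilon^2)$ measures. As a consequence, the Wasserstein space over an infinite-dimensional Hilbert ball is a natural value space on the negative side of the F-TiME alternative.

\subsection{Organization of the paper}
Section \ref{sec:setup} gives the definitions and Section \ref{sec:main} states the results. Section \ref{sec:upper} describes an optimal learning rule. Sections \ref{sec:lower} and \ref{sec:erm} construct the hard populations, first for all estimators and then for the empirical barycenter. Section \ref{sec:open} lists remaining questions. Complete proofs are in the appendix.

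\section{Formal setup}\label{sec:setup}

\subsection{Value space and loss}
Let $B_d$ be the closed Euclidean unit ball of $\R^d$, and let $\Y_d$ be the set of Borel probability measures on $B_d$. The loss is
\[
\ell(\nu,\mu)=W_2^2(\nu,\mu)=\min\{\E|Z-X|^2: Z\sim\nu,\ X\sim\mu\}\in[0,4].
\]
The space $(\Y_d,W_2)$ is compact. Mixing couplings shows that $\ell(\cdot,\mu)$ is convex. Gluing couplings shows that it is $4$-Lipschitz for $W_1$, because $z\mapsto|z-x|^2$ is $4$-Lipschitz on $B_d$. We write $[m]=\{1,\ldots,m\}$ and identify $\R^2$ with $\mathbb C$.

\subsection{Statistical and online learning}
A \emph{population} is a Borel probability measure $P$ on $\Y_d$. The \emph{excess risk} of $\nu\in\Y_d$ is $\Ex_P(\nu)=F_P(\nu)-\min F_P$. The minimax excess risk is
\[
\Risk(d,n)=\inf_{\hat\nu}\sup_P\E\,\Ex_P(\hat\nu(\mu_1,\ldots,\mu_n)),
\]
where the $\mu_i$ are independent with law $P$, and $\hat\nu$ ranges over measurable, possibly randomized, estimators.

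An \emph{online learning rule} chooses $\nu_t\in\Y_d$ from $\mu_1,\ldots,\mu_{t-1}$ and its own randomness. The minimax regret is
\[
\Reg(d,T)=\inf_{\text{rules}}\ \sup_{\mu_1,\ldots,\mu_T,\nu\in\Y_d}\ \E\sum_{t=1}^T\big(\ell(\nu_t,\mu_t)-\ell(\nu,\mu_t)\big).
\]
For i.i.d.\ data, $\E\ell(\nu_t,\mu_t)=\E F_P(\nu_t)$. Using the estimator $\frac1n\sum_t\nu_t$ and the convexity of $F_P$, we get
\begin{equation}\label{eq:batch}
\Risk(d,n)\leq\Reg(d,n)/n.
\end{equation}
Regret is defined in the same way on any value space. The space satisfies F-TiME if, for every $\eta>0$, there are a horizon $T$ and a rule with regret at most $\eta T$.

\subsection{Barycenters and couplings}
We use the multimarginal description of barycenters \cite{AC}. Its short proof is recalled in Appendix \ref{app:identity}.

\begin{lemma}\label{lem:multi}
Let $P=\sum_ap_a\delta_{\mu_a}$ be a finite sum with all $p_a>0$. For jointly distributed $X_a\sim\mu_a$, put $\bar X=\sum_ap_aX_a$. Call the coupling \emph{optimal} if it maximizes $\E|\bar X|^2$. The barycenters of $P$ are exactly the laws $\nu$ of $\bar X$ under optimal couplings. For such a coupling, $\ell(\nu,\mu_a)=\E|\bar X-X_a|^2$ for every $a$.
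\end{lemma}

Our hard populations will be built in the ball of radius $2$. Halving all vectors moves them into $B_d$ and divides all losses by $4$.

\section{Main results}\label{sec:main}

Our first result concerns the empirical barycenter.

\begin{theorem}\label{thm:erm}
There are absolute constants $c,C,n_0>0$ with the following property. Suppose that
\[
n\geq n_0\qquad\text{and}\qquad d\geq\exp\big(C\sqrt{\ln n\,\ln\ln n}\big).
\]
Then there is a population $P$, supported on finitely many measures with smooth positive densities on $B_d$, such that the unique empirical barycenter $\hat\nu_n$ of $n$ samples satisfies
\[
\mathbb P\big[\Ex_P(\hat\nu_n)\geq c\big]\geq1-1/n.
\]
\end{theorem}

For large $d$, the hypothesis holds whenever $n_0\leq n\leq d^{c'\ln d/\ln\ln d}$, with $c'>0$ absolute. Hence the empirical barycenter satisfies no distribution-free bound $O(d^an^{-\gamma})$, for any $a,\gamma>0$. Since $F_P$ is $4$-Lipschitz, on the same event $\hat\nu_n$ is at $W_2$ distance at least $c/4$ from the population barycenter.

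The second result shows that other estimators do far better, and determines how much better.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $c>0$ such that, for all $d\geq2$ and $n\geq1$,
\[
c\min\Big(1,\sqrt{d/n}\Big)\ \leq\ \Risk(d,n)\ \leq\ \frac{\Reg(d,n)}n\ \leq\ 30\min\Big(1,\sqrt{d/n}\Big).
\]
\end{theorem}

At the smallest dimension allowed by Theorem \ref{thm:erm}, an optimal estimator thus has excess risk $n^{-1/2+o(1)}$, while that of the empirical barycenter stays constant. The restriction $d\geq2$ is needed. On the line, barycenters are averages of quantile functions and the excess risk is $O(1/n)$.

We record a consequence for regression with measure-valued responses. Let $(X_t)$ be a covariate process on a separable metric space. It satisfies SMV if, for each countable measurable partition, it almost surely visits $o(T)$ cells by time $T$. It satisfies the stronger condition CS if $\E\limsup_T\frac1T\sum_{t\leq T}\1\{X_t\in A_k\}\to0$ for all measurable $A_k\downarrow\emptyset$. Consider a bounded loss that is a power $\alpha\geq1$ of a separable metric. Blanchard and Jaillet \cite[Corollary 3.5]{BJ} proved that the processes admitting universal consistency with adversarial responses are the SMV processes if F-TiME holds, and the CS processes otherwise.

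\begin{corollary}\label{cor:hilbert}
The space of probability measures on the unit ball of an infinite-dimensional separable Hilbert space, with loss $W_2^2$, does not satisfy F-TiME. With these responses, universal adversarial regression is possible exactly under CS. With responses in $\Y_d$, it is possible exactly under SMV.
\end{corollary}

Table \ref{tab:summary} compares the results with earlier work.

\begin{table}[h]
\centering\small
\caption{Learning a barycenter from $n$ measures in dimension $d\geq2$.}\label{tab:summary}
\begin{tabular}{|l|l|l|l|}
\hline
Estimator & Assumption & Result & Reference\\
\hline\hline
Empirical & Potentials with $\beta-\alpha<1$ & $W_2^2=O(1/n)$, free of $d$ & \cite{LPRS}\\
Empirical & Regular densities and supports & $W_2=O_d(n^{-1/30})$ & \cite{CDM}\\
Empirical & Bounded support & Excess risk $\Omega(1)$ with $d=n^{o(1)}$ & Theorem \ref{thm:erm}\\
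\hline
Mirror descent & Bounded support & Excess risk $O(\sqrt{d\ln n/n})$ & \cite{Dvi}, on a net\\
Best possible & Bounded support & Excess risk $\Theta(\min(1,\sqrt{d/n}))$ & Theorem \ref{thm:minimax}\\
\hline
\end{tabular}
\end{table}

\section{An optimal learning rule for barycenters}\label{sec:upper}

We regularize the empirical barycenter by entropy at all scales. This combines the tree bound on transportation cost \cite{Cha} with a multiscale entropy in the spirit of \cite{BCLLM}.

Fix the horizon $T$ and let $J=\lceil\log_2(2T)\rceil$. Put $\mathcal N_0=\{0\}$. For $1\leq k\leq J$, let $\mathcal N_k\subset B_d$ be a $2^{-k}$-net with at most $(3\cdot2^k)^d$ points. Give each point of $\mathcal N_k$ a nearest point of $\mathcal N_{k-1}$ as its parent. For a signed measure $\nu$ on $\mathcal N_J$, let $\nu^{(k)}$ be its image under the map to ancestors in $\mathcal N_k$. On the simplex $\Delta$ of probability measures on $\mathcal N_J$, define
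\[
\Psi(\nu)=\sum_{k=1}^J2^{-k}\sum_{x\in\mathcal N_k}\nu^{(k)}(x)\ln\nu^{(k)}(x).
\]
With $\eta=\frac15\sqrt{d/T}$, the rule predicts
\begin{equation}\label{eq:rule}
\nu_t=\operatorname*{argmin}_{\nu\in\Delta}\ \sum_{s<t}\ell(\nu,\mu_s)+\frac{\Psi(\nu)}\eta.
\end{equation}

\begin{theorem}\label{thm:upper}
The rule \eqref{eq:rule} has regret at most $30\sqrt{dT}$ on every sequence.
\end{theorem}

\noindent\textbf{Proof sketch.} The norm $\sum_k2^{-k}\|\nu^{(k)}\|_1$ dominates $W_1$ up to a factor $2$, so the losses are Lipschitz for it. The regularizer is strongly convex for the same norm. Its range is $O(d)$ regardless of $J$, because the weights $2^{-k}$ absorb the growth of the entropies.

\section{Negative result for all estimators}\label{sec:lower}

\subsection{Tables that reveal one inner product}
We need to store a vector $b$ so that a question $u$ reads a constant fraction of the storage and learns $\ip ub$, but nothing else. The following standard property of algebraic-geometry codes provides this. We write $*$ for the coordinatewise product.

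\begin{lemma}\label{lem:code}
Let $(p,q)=(2,256)$ or $(3,729)$, and let $L\geq1$. There are an integer $12L\leq K\leq324L$, a linear code $D\subset\F_q^K$, and $\F_p$-linear maps $E:\F_p^L\to\F_q^K$ and $\lambda:D\to\F_p$ such that:
\begin{enumerate}
\item for all $u,b\in\F_p^L$, we have $E(u)*E(b)\in D$ and $\lambda(E(u)*E(b))=\ip ub$;
\item distinct words of $D$ differ in at least $K/2$ coordinates;
\item each coordinate projection maps $\ker\lambda$ onto $\F_q$.
\end{enumerate}
\end{lemma}

A \emph{table} for $b\in\F_p^L$ is the random array
\begin{equation}\label{eq:table}
\big(xE(b)_c+R_c\big)_{(c,x)\in[K]\times\F_q},\qquad R\text{ uniform on }\ker\lambda.
\end{equation}
By item 3, each entry is uniform on $\F_q$. The \emph{question} $u$ reads the $K$ entries at positions $(c,E(u)_c)$. It obtains $E(u)*E(b)+R$, which by item 1 is uniform on $\lambda^{-1}(\ip ub)$.

\subsection{A population with a barycenter for every string}\label{sec:strings}
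Apply Lemma \ref{lem:code} with $p=3$. Let $\omega=e^{2\pi i/3}$ and $\kappa^2=1/(3q)$. Let $(e_{c,x,y})$ be an orthonormal basis indexed by $[K]\times\F_q\times\F_q$. For $u\in\F_3^L$ and $v\in D$, put
\[
\Phi_u(v)=\frac1{\sqrt K}\sum_{c=1}^Ke_{c,E(u)_c,v_c}.
\]
For $s\in\F_3$, let $\mu_{u,s}$ be the law of
\[
X_{u,s}=\big(\Phi_u(v),\ \kappa\,\xi\,\omega^{s-\lambda(v)}\big)\in\R^{Kq^2}\times\mathbb C,
\]
where $v$ is uniform on $D$ and $\xi$ is an independent uniform sign. This measure represents the question $u$ together with a proposed answer $s$. Let $\bar P$ be the law of $\mu_{u,s}$ for uniform $(u,s)$.

\begin{proposition}\label{prop:flat}
There is a number $\ell_0$ such that, for every $b\in\F_3^L$, the population $\bar P$ has a barycenter $\nu_b$ satisfying
\[
\ell(\nu_b,\mu_{u,s})=\ell_0-\frac{2\kappa^2}3\,\1\{s=\ip ub\}\qquad\text{for all }u,s.
\]
\end{proposition}

These two-valued distances reproduce the pattern in \cite{BJ}. It matters that each $\nu_b$ is an exact barycenter: no other prediction, including mixtures and interpolations of the $\nu_b$, does better against a random answer.

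\begin{theorem}\label{thm:lower}
For an absolute $c>0$ and all $d\geq2$, $n\geq1$, we have $\Risk(d,n)\geq c\min(1,\sqrt{d/n})$.
\end{theorem}

\noindent\textbf{Proof sketch.} Tilt $\bar P$ by $\epsilon$ towards the answers that agree with a hidden string $b$. Then $\nu_b$ gains order $\epsilon$. For $\epsilon$ of order $\sqrt{L/n}$, the sample carries too little information about $b$ for an estimator to share this gain. The dimension is $O(L)$.

\section{Negative result for the empirical barycenter}\label{sec:erm}

\subsection{Storing a set in the marginals of a distribution}
Theorem \ref{thm:upper} limits how far the previous construction can go. To store more bits, we let a bit decide whether an entire marginal distribution is correct. Fix an alphabet $\Sigma$ of size $729$.

\begin{definition}\label{def:system}
An \emph{$(m,N,\delta)$-marginal system} consists of sets $S_1,\ldots,S_m\subset[N]$, laws $\sigma_j$ on $\Sigma^{S_j}$, and a law $\pi_A$ on $\Sigma^N$ for every $A\subset[m]$. For $Z\sim\pi_A$, we require:
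\begin{enumerate}
\item[(M1)] the law of each single coordinate $Z_c$ does not depend on $A$;
\item[(M2)] if $j\in A$, then $Z_{S_j}\sim\sigma_j$;
\item[(M3)] if $j\notin A$, then every coupling of $Z$ with $Z'\sim\sigma_j$ has $\E\,|\{c\in S_j:Z_c\neq Z'_c\}|\geq\delta N$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:system}
For every integer $k\geq2$, there is a $(k^k,N,10^{-6})$-marginal system with $N\leq\exp(C\sqrt k\ln k)$, where $C$ is absolute.
\end{proposition}

\noindent\textbf{Proof sketch.} We construct a short random source from which each index $j$ extracts a pair $(y_j,t_j)$ by linear maps. Using matching vectors, we arrange that the pair is exactly uniform if $j\in A$, and that $t_j$ is predictable from $y_j$ otherwise. We then store the source in tables \eqref{eq:table}. This turns the linear maps into coordinate projections and turns any disagreement into a constant relative Hamming distance.

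\subsection{Forcing the empirical barycenter to memorize}\label{sec:force}
If the data are the marginals $\sigma_j$, and $A$ is the set of observed indices, then $\pi_A$ fits every observation and misses every unobserved index. However, $\pi_{[m]}$ fits the observations equally well. We now add a few measures that force the choice of $\pi_A$. The first step is to give each possible sample a name.

\begin{lemma}\label{lem:name}
Let $m,n\geq1$. There are complex numbers $\zeta_1,\ldots,\zeta_m$ of modulus at most $2$, an integer $M$, and sets $\mathsf A(g)\subset[m]$ for $g\in\Z_M$, with the following property. Write $z_g=e^{2\pi ig/M}$. For all nonnegative integers $n_j$ with $1\leq\sum_jn_j\leq n$, the function
\[
g\mapsto\operatorname{Re}\Big(z_{-g}\sum_jn_j\zeta_j\Big)
\]
has a unique maximizer $g$, and $\mathsf A(g)=\{j:n_j>0\}$.
\end{lemma}

Fix a marginal system, a sample size $n$, and the objects of Lemma \ref{lem:name}. We use the following finite-valued \emph{variables}: symbols $Z_1,\ldots,Z_N\in\Sigma$, shifts $\rho,\tau\in\Z_M$, and the $N$ columns $U_{\cdot,c}$ of an array $U\in\Sigma^{\Z_M\times[N]}$. There are $m+N+1$ \emph{types}. Each type holds some of the variables and prescribes their joint law.
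\begin{itemize}
\item \emph{Question $j\in[m]$} holds $Z_{S_j}$ and $\rho$. They are independent, $Z_{S_j}\sim\sigma_j$, and $\rho$ is uniform.
\item \emph{The dealer} holds $\rho$ and all columns of $U$. The shift $\rho$ is uniform. Given $\rho$, the rows are independent and $U_{g,\cdot}\sim\pi_{\mathsf A(g-\rho)}$.
\item \emph{Reader $c\in[N]$} holds $\tau$, $U_{\cdot,c}$ and $Z_c$. The entries of the column are i.i.d., with the $c$-th marginal from (M1). The shift $\tau$ is uniform and independent of the column, and $Z_c=U_{\tau,c}$.
\end{itemize}
For a type $a$, let $S_a$ index the symbols $Z_c$ that it holds. Thus $S_a$ is $S_j$, $\emptyset$ or $\{c\}$, respectively.

Let $\mu_a$ be the law of a vector $X_a$ with three orthogonal blocks, depending on small parameters $\kappa_1,\kappa_2>0$.
\begin{enumerate}
\item The \emph{main block} is $N^{-1/2}\sum_{c\in S_a}e_{c,Z_c}$, where $(e_{c,y})$ is the standard basis of $\R^{[N]\times\Sigma}$.
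\item The second block has one real coordinate for each of $\rho,\tau,U_{\cdot,1},\ldots,U_{\cdot,N}$. Fix an injection of the range of each variable into $[0,1]$. The coordinate is $\kappa_1$ times the image of the variable if $a$ holds it, and is zero otherwise.
\item The third block is complex. It equals $\kappa_2\zeta_jz_\rho$ for question $j$, equals $\kappa_2z_\tau$ for a reader, and is zero for the dealer.
\end{enumerate}
The dimension is $730N+4$, independently of $M$.

Call a sample of $n$ types \emph{complete} if it contains the dealer, every reader and at least one question. Let $\hat p_a$ be its empirical frequencies, let $A$ be its set of questions, and put $\hat w_c=\sum_{a:c\in S_a}\hat p_a$.

\begin{proposition}\label{prop:force}
Fix $\kappa_1>0$. For all sufficiently small $\kappa_2>0$ and every complete sample, the main block of every empirical barycenter has the law of
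\[
\frac1{\sqrt N}\sum_{c=1}^N\hat w_c\,e_{c,Z_c},\qquad Z\sim\pi_A.
\]
\end{proposition}

\noindent\textbf{Proof sketch.} In an optimal coupling, the first two blocks force all copies of each variable to agree. The third block forces $\tau-\rho$ to be the name of the sample. The readers then copy into the main block a row of $U$ whose law is $\pi_A$.

\medskip
Theorem \ref{thm:erm} follows by taking $m\geq2n$. At least half of the questions are then unobserved, and (M3) gives a constant total excess loss on them.

\section{Open research directions}\label{sec:open}

Theorem \ref{thm:erm} gives a superpolynomial lower bound for the empirical barycenter. We do not know whether its sample complexity at constant accuracy is exponential in $d$. The reduction in Section \ref{sec:force} applies to any marginal system, so shorter systems would improve the bound. The theorem also does not determine the rate of the empirical barycenter when $d$ is fixed, and its densities are not bounded uniformly in $n$.

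Our constants are not optimized, and the rule \eqref{eq:rule} works on a net of exponential size. It would be interesting to find broad classes of populations for which the optimal rate can be reached efficiently.

\begin{thebibliography}{BCLLM18}\small
\bibitem[AC11]{AC} M. Agueh and G. Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.} 43, 2011.
\bibitem[ALP20]{ALP} A. Ahidar-Coutrix, T. Le Gouic and Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. \emph{Probab. Theory Related Fields} 177, 2020.
\bibitem[BBR94]{BBR} D. A. M. Barrington, R. Beigel and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Comput. Complexity} 4, 1994.
\bibitem[BJ23]{BJ} M. Blanchard and P. Jaillet. Universal regression with adversarial responses. \emph{Ann. Statist.} 51, 2023.
\bibitem[BCLLM18]{BCLLM} S. Bubeck, M. B. Cohen, J. R. Lee, Y. T. Lee and A. Madry. $k$-server via multiscale entropic regularization. \emph{STOC}, 2018.
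\bibitem[BL26]{BL} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. Preprint, 2026.
\bibitem[CDM22]{CDM} G. Carlier, A. Delalande and Q. M\'erigot. Quantitative stability of barycenters in the Wasserstein space. arXiv:2209.10217.
\bibitem[Cha02]{Cha} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[CC06]{CC} H. Chen and R. Cramer. Algebraic geometric secret sharing schemes and secure multi-party computations over small fields. \emph{CRYPTO}, 2006.
\bibitem[Dvi20]{Dvi} D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697.
\bibitem[DG16]{DG} Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. \emph{J. ACM} 63, 2016.
\bibitem[Fel16]{Fel} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}, 2016.
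\bibitem[GS96]{GS} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory} 61, 1996.
\bibitem[Gro00]{Gro} V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica} 20, 2000.
\bibitem[IKMOP13]{IKMOP} Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi and A. Paskin-Cherniavsky. On the power of correlated randomness in secure computation. \emph{TCC}, 2013.
\bibitem[KN06]{KN} S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.} 334, 2006.
\bibitem[LL17]{LL} T. Le Gouic and J.-M. Loubes. Existence and consistency of Wasserstein barycenters. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem[LPRS23]{LPRS} T. Le Gouic, Q. Paris, P. Rigollet and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2023.
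\bibitem[LZC26]{LZC} P. Li, C. Zhu and X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.
\bibitem[LVW17]{LVW} T. Liu, V. Vaikuntanathan and H. Wee. Conditional disclosure of secrets via non-linear reconstruction. \emph{CRYPTO}, 2017.
\bibitem[Par21]{Par} Q. Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389.
\bibitem[SSK24]{SSK} M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
\bibitem[Sha12]{Sha} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.} 4, 2012.
\bibitem[SSSS09]{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. \emph{COLT}, 2009.
\bibitem[Sti09]{Sti} H. Stichtenoth. \emph{Algebraic Function Fields and Codes}. Second edition, Springer, 2009.
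\end{thebibliography}

\appendix

\section{An identity for barycenters}\label{app:identity}

We prove Lemma \ref{lem:multi}. The quantity $V=\sum_ap_a\E|X_a|^2$ does not depend on the coupling. For any random vector $Z$ on the same probability space,
\[
\sum_ap_a\E|Z-X_a|^2=V-\E|\bar X|^2+\E|Z-\bar X|^2.
\]
Let $V^*$ be the maximum of $\E|\bar X|^2$, which is attained by compactness. Given $\nu$, glue optimal transport plans from $\nu$ to each $\mu_a$ along $Z\sim\nu$. The identity gives $F_P(\nu)\geq V-V^*$, and equality requires an optimal coupling with $Z=\bar X$.

Conversely, let $\nu$ be the law of $\bar X$ under an optimal coupling. Then $\ell(\nu,\mu_a)\leq\E|\bar X-X_a|^2$ for every $a$. The weighted sum of the right-hand sides is $V-V^*$. Hence $\nu$ is a barycenter and all these inequalities are equalities. \qed

\section{Proofs of Section \ref{sec:upper}}

\subsection{Proof of Theorem \ref{thm:upper}}
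Define the norm $\|\nu\|=\sum_{k=1}^J2^{-k}\|\nu^{(k)}\|_1$ on signed measures on $\mathcal N_J$. A point of $\mathcal N_k$ is within $2^{1-k}$ of its parent. For a $1$-Lipschitz function $f$ and $\nu,\nu'\in\Delta$, telescoping along ancestors gives
\[
\int f\,d(\nu-\nu')=\sum_{k=1}^J\sum_{x\in\mathcal N_k}\big(f(x)-f(\operatorname{parent}(x))\big)(\nu-\nu')^{(k)}(x)\leq2\|\nu-\nu'\|.
\]
Thus $W_1(\nu,\nu')\leq2\|\nu-\nu'\|$, and the losses are convex and $8$-Lipschitz on $\Delta$.

Negative entropy is $1$-strongly convex for $\|\cdot\|_1$ on a simplex. By Cauchy--Schwarz, $\sum_k2^{-k}\|h^{(k)}\|_1^2\geq\|h\|^2$ for every signed measure $h$. Hence $\Psi$ is $1$-strongly convex for $\|\cdot\|$. In particular, the minimizer in \eqref{eq:rule} is unique and continuous in the data. Moreover,
\[
\max\Psi-\min\Psi\leq\sum_{k\geq1}2^{-k}d\ln(3\cdot2^k)=d\ln12\leq\tfrac52d.
\]

We use the standard bound for following the regularized leader \cite[Theorem 2.11]{Sha}. For convex $G$-Lipschitz losses and a $1$-strongly convex $\Psi$, the regret against any point of the domain is at most $(\max\Psi-\min\Psi)/\eta+\eta G^2T$. Here this is at most
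\[
\frac{5d}{2\eta}+64\eta T\leq26\sqrt{dT}.
\]
Rounding an arbitrary comparator to $\mathcal N_J$ increases its total loss by at most $4\cdot2^{-J}T\leq2$. The theorem follows. \qed

\section{Proofs of Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:code}}
We use two published facts.
\begin{itemize}
\item For every prime power $r$ and every $j\geq1$, there is a function field with constant field $\F_{r^2}$, genus at most $r^j$, and at least $(r-1)r^j$ rational places \cite{GS}.
\item Let $O$ be a rational place of a function field of genus $g$ over $\F_q$. Let $\mathcal L(t)$ be the space of functions with no pole outside $O$ and pole order at most $t$ at $O$. A nonzero element of $\mathcal L(t)$ has at most $t$ zeros. By Riemann--Roch, evaluation at $e$ other distinct rational places maps $\mathcal L(t)$ onto $\F_q^e$ whenever $t-e\geq2g-1$ \cite[Chapter 1]{Sti}.
\end{itemize}
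Take $r=\sqrt q\in\{16,27\}$, and choose $G=r^j$ with $j\geq1$ and $L\leq G\leq27L$. The first fact gives a field of genus at most $G$ with at least $15G$ rational places. Put $K=12G$, and choose distinct rational places $O,Q_1,\ldots,Q_L,P_1,\ldots,P_K$.

Let $D$ be the image of $\mathcal L(6G)$ under evaluation at $P_1,\ldots,P_K$. Since $6G=K/2$, evaluation is injective and item 2 holds. Fix an $\F_p$-linear map $\psi:\F_q\to\F_p$ with $\psi(1)=1$. If $v\in D$ is the evaluation of $f$, define $\lambda(v)=\psi(\sum_if(Q_i))$.

Since $3G-L\geq2G$, there are $f_1,\ldots,f_L\in\mathcal L(3G)$ with $f_i(Q_{i'})=\1\{i=i'\}$. Let $E(u)$ be the evaluation of $f_u=\sum_iu_if_i$ at $P_1,\ldots,P_K$. Then $f_uf_b\in\mathcal L(6G)$ and $\sum_if_u(Q_i)f_b(Q_i)=\ip ub$, which proves item 1.

Finally, $6G-L-1\geq2G-1$. So a function of $\mathcal L(6G)$ can vanish at all the $Q_i$ and take any prescribed value at a given $P_c$. This proves item 3. \qed

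\subsection{Proof of Proposition \ref{prop:flat}}
For uniform $u$, the coordinate $E(u)_c$ is uniform on an additive subgroup of $\F_q$. Let $\alpha_c\geq1/q$ be the probability of each of its values, and put $\bar\alpha=\frac1K\sum_c\alpha_c$.

\paragraph{Step 1: a bound for every coupling.}
Fix arbitrary words $v_{u,s}\in D$ and signs $\xi_{u,s}$. Let $\bar X$ be the average of the corresponding vectors $X_{u,s}$. Call $u$ \emph{split} if the three words $v_{u,s}$, $s\in\F_3$, are not all equal. Let $\beta$ be the fraction of split $u$.

Let $Y_{u,c}\in\R^{\F_q}$ be the empirical distribution of the three symbols $(v_{u,s})_c$. Its squared norm is $1$ if they agree, and at most $5/9$ otherwise. For a split $u$, the latter case occurs for at least $K/2$ values of $c$. By Jensen's inequality, the squared norm of the first block of $\bar X$ is
\[
\frac1K\sum_c\sum_x\alpha_c^2\,\big|\E_u[Y_{u,c}\mid E(u)_c=x]\big|^2
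\leq\frac1K\sum_c\alpha_c\,\E_u|Y_{u,c}|^2\leq\bar\alpha-\frac{2\beta}{9q},
\]
where $x$ ranges over the values of $E(u)_c$.

If $u$ is not split, the second blocks of its three vectors are $\kappa,\kappa\omega,\kappa\omega^2$, up to signs and order. Their average has modulus $0$ or $2\kappa/3$. If $u$ is split, the modulus is at most $\kappa$. By Jensen's inequality, the second block of $\bar X$ has squared norm at most $\kappa^2(4+5\beta)/9$. Since $5\kappa^2\leq2/q$, we conclude that
\begin{equation}\label{eq:pointwise}
|\bar X|^2\leq\bar\alpha+4\kappa^2/9.
\end{equation}

\paragraph{Step 2: couplings that attain the bound.}
Fix $b$. Draw $R$ uniformly from the whole code $D$, and draw an independent uniform sign $\xi$. Set
\[
v_{u,s}=E(u)*E(b)+R,\qquad
\xi_{u,s}=\begin{cases}\xi&\text{if }s=\ip ub,\\-\xi&\text{otherwise.}\end{cases}
\]
Each $X_{u,s}$ has law $\mu_{u,s}$. The first block of $\bar X$ is
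\[
\frac1{\sqrt K}\sum_c\sum_x\alpha_c\,e_{c,\,x,\,xE(b)_c+R_c}.
\]
Its squared norm is $\bar\alpha$, and its inner product with each unit vector $\Phi_u(v_{u,s})$ is also $\bar\alpha$.

The second block of $X_{u,s}$ is $\kappa\xi_{u,s}\omega^{s-\ip ub-\lambda(R)}$. Since $1-\omega-\omega^2=2$, its average over $s$ is $\frac23\kappa\xi\omega^{-\lambda(R)}$ for every $u$. Hence equality holds in \eqref{eq:pointwise}. By Lemma \ref{lem:multi}, the law $\nu_b$ of $\bar X$ is a barycenter, and
\[
\ell(\nu_b,\mu_{u,s})=1-\bar\alpha+\kappa^2\cdot
\begin{cases}|1-\frac23|^2=\frac19&\text{if }s=\ip ub,\\[2pt]
|\omega+\frac23|^2=\frac79&\text{otherwise.}\end{cases}
\]
This is the claim, with $\ell_0=1-\bar\alpha+7\kappa^2/9$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph{Step 1: large dimension.}
We work in the ball of radius $2$, where losses are at most $16$. We may give the estimator the labels $(u,s)$ of the sampled measures. Write $\bar\E$ for expectation under uniform labels, and put
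\[
\chi_b(u,s)=3\cdot\1\{s=\ip ub\}-1.
\]
For $b\neq b'$, the event $s=\ip ub=\ip u{b'}$ has probability $1/9$. Therefore $\bar\E\chi_b=0$ and $\bar\E\chi_b\chi_{b'}=2\cdot\1\{b=b'\}$.

For $0<\epsilon\leq1$, let $P_b$ be the population whose labels have density $1+\epsilon\chi_b$ with respect to the uniform law. Then
\[
F_{P_b}(\nu)=F_{\bar P}(\nu)+\epsilon g_b(\nu),\qquad g_b(\nu)=\bar\E\big[\chi_b(u,s)\,\ell(\nu,\mu_{u,s})\big].
\]
By Proposition \ref{prop:flat}, $\nu_b$ minimizes $F_{\bar P}$ and $g_b(\nu_b)=-\gamma$, where $\gamma=4\kappa^2/9$. Comparing any $\nu$ with $\nu_b$ gives
\begin{equation}\label{eq:tilt}
\Ex_{P_b}(\nu)\geq\epsilon\big(\gamma+g_b(\nu)\big).
\end{equation}
Bessel's inequality gives $\sum_bg_b(\nu)^2\leq2\cdot16^2=512$ for every $\nu$.

Let $\Lambda_b$ be the likelihood ratio of $n$ labels under $P_b$ with respect to uniform labels. Choose $\epsilon^2=\min(1,L/(2n))$. Then $\bar\E\Lambda_b^2=(1+2\epsilon^2)^n\leq e^L$. For any estimator $\hat\nu$, Cauchy--Schwarz yields
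\[
\Big|3^{-L}\sum_b\bar\E\big[\Lambda_b\,g_b(\hat\nu)\big]\Big|\leq\sqrt{512\,(e/3)^L}.
\]
This is at most $\gamma/2$ once $L$ is at least an absolute constant $L_0$. Averaging \eqref{eq:tilt} over $b$ shows that some $P_b$ has expected excess risk at least $\epsilon\gamma/2$.

The construction uses dimension $Kq^2+2\leq C_1L$ for an absolute integer $C_1$. For $d\geq C_1L_0$, take $L=\lfloor d/C_1\rfloor$, pad the vectors with zeros and halve them. This proves the theorem in that range.

\paragraph{Step 2: bounded dimension.}
For $2\leq d<C_1L_0$, it suffices to prove a bound of order $n^{-1/2}$. For $s\in\F_3$, let $\mu_s$ be uniform on $\{\pm\omega^s\}\subset B_d$. The planar computation in the proof of Proposition \ref{prop:flat} shows that, for each $b\in\F_3$, the uniform law on $\{\pm\frac23\omega^b\}$ is a barycenter of these three equally weighted measures. Its loss is $1/9$ on $\mu_b$ and $7/9$ on the other two.

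Define $P_b$, $g_b$ and $\Lambda_b$ as before, using $\chi_b(s)=3\cdot\1\{s=b\}-1$. Then \eqref{eq:tilt} holds with $\gamma=4/9$. Also $\sum_bg_b=0$ and $|g_b|\leq6$. With $\epsilon=1/(50\sqrt n)$,
\[
\Big|\frac13\sum_b\bar\E[\Lambda_bg_b(\hat\nu)]\Big|
=\Big|\frac13\sum_b\bar\E[(\Lambda_b-1)g_b(\hat\nu)]\Big|
\leq6\sqrt{e^{1/1250}-1}<\frac29.
\]
Hence some $P_b$ has expected excess risk at least $2\epsilon/9$. \qed

\subsection{Proofs of Theorem \ref{thm:minimax} and Corollary \ref{cor:hilbert}}
Theorem \ref{thm:minimax} follows from Theorems \ref{thm:upper} and \ref{thm:lower}, inequality \eqref{eq:batch}, and the bound $\Reg(d,n)\leq4n$.

For the corollary, identify $\R^d$ with a subspace of the Hilbert space. Projecting a prediction orthogonally onto $\R^d$ cannot increase its loss against a measure in $\Y_d$. So the minimax regret at horizon $T$ over the Hilbert ball is at least $\Reg(T+1,T)\geq cT$, and F-TiME fails. It holds for $\Y_d$ by Theorem \ref{thm:upper}. All these Wasserstein spaces are separable and bounded, so the result of \cite{BJ} stated in Section \ref{sec:main} applies. \qed

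\section{Proofs of Section \ref{sec:erm}}

\subsection{Proof of Proposition \ref{prop:system}}
Let $m=k^k$, and identify $[m]$ with the set of words $[k]^k$.

\paragraph{Step 1: matching vectors.}
We recall a construction in the style of \cite{BBR,Gro}. For some $l\leq k^{6\sqrt k}$, it gives vectors $a_j,b_j\in\F_2^l$ and $a'_j,b'_j\in\F_3^l$ such that
\begin{equation}\label{eq:matching}
\ip{a_j}{b_j}=1,\qquad\ip{a'_j}{b'_j}=1,\qquad
i\neq j\ \Longrightarrow\ \ip{a_j}{b_i}=0\ \text{ or }\ \ip{a'_j}{b'_i}=0.
\end{equation}
In addition, any two of the $a'_j$ are linearly independent.

For $p\in\{2,3\}$, let $Q_p$ be the power of $p$ in $(\sqrt k,p\sqrt k]$. For every integer $x\geq0$,
\begin{equation}\label{eq:lucas}
\sum_{e<Q_p}(-1)^e\binom xe\equiv\1\{Q_p\text{ divides }x\}\pmod p.
\end{equation}
This is clear for $x=0$. For $x\geq1$, the sum equals $(-1)^{Q_p-1}\binom{x-1}{Q_p-1}$, and the claim follows from Lucas' theorem.

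Let $x$ be the Hamming distance between words $i$ and $j$. Then $\binom xe$ is the elementary symmetric polynomial of degree $e$ in the bits $1-\1\{i_s=j_s\}$. So the left side of \eqref{eq:lucas} has the form $\sum_{|S|<Q_p}c_S\1\{i_S=j_S\}$, with $S\subset[k]$ and integer coefficients $c_S$. Index coordinates by pairs $(S,y)$ with $|S|<Q_p$ and $y\in[k]^S$. The sum is the inner product of the vectors
\[
\big(\1\{j_S=y\}\big)_{S,y}\qquad\text{and}\qquad\big(c_S\1\{i_S=y\}\big)_{S,y}.
\]
These define $a_j,b_i$ for $p=2$, and $a'_j,b'_i$ for $p=3$. There are at most $\sum_{e<Q_p}k^{2e}\leq k^{6\sqrt k}$ coordinates, and we pad with zeros to a common length $l$.

For $i\neq j$ we have $1\leq x\leq k<Q_2Q_3$, so $Q_2$ and $Q_3$ cannot both divide $x$. This proves \eqref{eq:matching}. Singletons $S$ are among the coordinates, so the $a'_j$ are distinct nonzero vectors with entries in $\{0,1\}$. They are therefore pairwise linearly independent.

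\paragraph{Step 2: a source for each set.}
Let $I=\lceil\log_2(2m)\rceil$. A source is a pair $(w,V)$ with $w=(w_1,\ldots,w_I)\in(\F_2^l)^I$ and $V\in\F_3^l$. Define the surjective linear maps
\[
y_j(w)=(w_h\bmod a_j)_{h\leq I}\in\big(\F_2^l/\{0,a_j\}\big)^I,\qquad t_j(V)=\ip{a'_j}V\in\F_3.
\]
Fix $A\subset[m]$ and put
\[
V_A(w)=\sum_{h=1}^I\sum_{i\in A}(-1)^{\ip{w_h}{b_i}}\,b'_i.
\]
By \eqref{eq:matching}, each term with $i\neq j$ either vanishes under $t_j$ or depends on $w_h$ only modulo $a_j$. Hence there is a function $G_{A,j}$ such that
\begin{equation}\label{eq:decompose}
t_j(V_A(w))=G_{A,j}(y_j(w))+\1\{j\in A\}\sum_{h=1}^I(-1)^{\ip{w_h}{b_j}}.
\end{equation}

Let $\mathsf Q_A^+$ be the law of $(w,V_A(w))$ for uniform $w$. Since $\ip{a_j}{b_j}=1$, the $I$ signs in \eqref{eq:decompose} are independent and uniform given $y_j(w)$. By Fourier inversion on $\F_3$, their sum equals $x$ with probability $\frac13\big(1+2(-\frac12)^I\cos(2\pi x/3)\big)$. So, for $j\in A$, the pair $(y_j,t_j)$ has density $1+D_j$ under $\mathsf Q_A^+$ with respect to the uniform law on its range, where
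\[
D_j=2\big(-\tfrac12\big)^I\cos\Big(\frac{2\pi}3\big(t_j-G_{A,j}(y_j)\big)\Big).
\]

We now cancel this small bias exactly. Let $\mathsf Q_A^-$ have density $1-\sum_{i\in A}D_i$ with respect to the uniform law on sources. This is a probability density, because each $D_i$ has mean zero and $|D_i|\leq1/m$. Under the uniform law and for $i\neq j$, the value $t_i$ is uniform given $(w,t_j)$, by pairwise linear independence. Therefore $\E[D_i\mid y_j,t_j]=0$. It follows that, under $\mathsf Q_A^-$, the pair $(y_j,t_j)$ has density $1-D_j$ if $j\in A$, and is uniform if $j\notin A$.

The mixture $\mathsf Q_A=\frac12(\mathsf Q_A^++\mathsf Q_A^-)$ thus has two properties.
\begin{enumerate}
\item[(a)] If $j\in A$, then $(y_j,t_j)$ is exactly uniform.
\item[(b)] If $j\notin A$, then $t_j=G_{A,j}(y_j)$ with probability $\frac12+\frac16=\frac23$. This event has probability $\frac13$ for a uniform pair. So $(y_j,t_j)$ is at total variation distance at least $\frac13$ from uniform.
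\end{enumerate}

\paragraph{Step 3: storing the source in tables.}
Let $L=lI$ and $H=8L$. Regard $w$ as an element of $\F_2^L$, and pad $V$ and the $a'_j$ with zeros to length $L$.

For each $j$, there are $H$ linear forms on the range of $y_j$ such that every nonzero element is nonzero under at least $H/4$ of them. Indeed, for independent uniform forms, a given nonzero element fails with probability at most $e^{-H/8}=e^{-L}$ by Hoeffding's inequality, and there are fewer than $2^L$ such elements. Write the compositions of these forms with $y_j$ as $w\mapsto\ip{u_{j,h}}w$, for $h\in[H]$.

To draw $Z\sim\pi_A$, first draw $(w,V)\sim\mathsf Q_A$. Then concatenate $H$ tables \eqref{eq:table} for $w$, with $p=2$, and $H$ tables for $V$, with $p=3$, using independent masks. Both fields are identified with subsets of $\Sigma$. The total length satisfies
\[
N\leq(256+729)\cdot324\,HL<5\cdot10^5HL.
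\]
Hence $N=O(L^2)\leq\exp(C\sqrt k\ln k)$. Every entry is uniform on its field, which proves (M1).

Let $S_j$ consist of the positions read by the question $u_{j,h}$ in the $h$-th table for $w$, for each $h$, and by the question $a'_j$ in every table for $V$. Given the source, $Z_{S_j}$ consists of $2H$ independent codewords. Each is uniform subject to its value under $\lambda$, and these values are $\ip{u_{j,h}}w$ and $t_j(V)$. So the conditional law of $Z_{S_j}$ depends only on $(y_j,t_j)$. Define $\sigma_j$ as the resulting law when this pair is uniform. Property (a) gives (M2).

Conversely, the codewords determine $(y_j,t_j)$. If two lists of codewords correspond to different pairs, at least $H/4$ of the codewords differ. By Lemma \ref{lem:code}, each such codeword differs in at least $6L$ positions. For $j\notin A$, property (b) shows that the pairs differ with probability at least $1/3$ in every coupling of $Z_{S_j}$ with $\sigma_j$. The expected number of disagreements is thus at least
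\[
\frac13\cdot\frac H4\cdot6L=\frac{HL}2\geq10^{-6}N.
\]
This proves (M3). \qed

\subsection{Proof of Lemma \ref{lem:name}}
Choose $x_1,\ldots,x_m\in[0,1]$ linearly independent over $\mathbb Q$, and start with $\zeta_j=1+ix_j$. The sum $\sum_jn_j\zeta_j$ is nonzero and its argument lies in $[0,\pi/4]$. The argument determines $\sum_jn_jx_j/\sum_jn_j$. By linear independence, it therefore determines the set $\{j:n_j>0\}$.

Only finitely many arguments occur. Choose $M$ so that distinct ones differ by more than $2\pi/M$. Next, rotate all the $\zeta_j$ by a common angle, chosen so that each of the finitely many directions has a unique nearest $M$-th root of unity. This root $z_g$ gives the unique maximizer in the statement. Two directions with the same nearest root differ by at most $2\pi/M$, so they coincide. We can thus define $\mathsf A(g)$ as the corresponding set, and put $\mathsf A(g)=\emptyset$ for unused $g$. \qed

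\subsection{Proof of Proposition \ref{prop:force}}
Fix a complete sample and consider only the types that it contains. Let $s=\sum_j\hat p_j\zeta_j$, where the sum is over questions. Let $g$ be the maximizer from Lemma \ref{lem:name}, so that $\mathsf A(g)=A$.

The vector $X_a$ determines all variables held by $a$. A coupling of the $X_a$ is therefore the same as a joint law in which every type has its own copies of its variables, with the prescribed distribution. These joint laws form a polytope that does not depend on $\kappa_1$ or $\kappa_2$. Call a coupling \emph{consistent} if, for each variable, all its copies agree almost surely.

\paragraph{Step 1: a consistent coupling exists.}
Draw $(\rho,U)$ from the dealer's law, and set $\tau=\rho+g$ and $Z=U_{\tau,\cdot}$. Given $\rho$, the row $Z$ has law $\pi_{\mathsf A(g)}=\pi_A$. So $Z$ is independent of $\rho$, and (M2) shows that each question $j\in A$ receives its prescribed law.

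By (M1), given $\rho$, the entries of column $c$ are i.i.d.\ with a law that does not depend on $\rho$. That column is thus independent of the uniform variable $\tau$. Hence each reader also receives its prescribed law.

\paragraph{Step 2: every optimal coupling is consistent.}
Write $\E|\bar X|^2=J_0+\kappa_2^2J_1$, where $J_0$ is the contribution of the first two blocks. Both $J_0$ and $J_1$ are linear on the polytope and do not depend on $\kappa_2$.

In the first two blocks, each variable $Y$ occupies its own orthogonal subspace. It is represented there through an injective map $\phi$ that is common to all types holding it. Denote its copies by $Y^a$. With sums over those types, its contribution to $J_0$ is
\[
\E\Big|\sum_a\hat p_a\phi(Y^a)\Big|^2
=\Big(\sum_a\hat p_a\Big)\sum_a\hat p_a\E|\phi(Y^a)|^2-\frac12\sum_{a,a'}\hat p_a\hat p_{a'}\E|\phi(Y^a)-\phi(Y^{a'})|^2.
\]
The first term does not depend on the coupling. By Step 1, the maximizers of $J_0$ are therefore exactly the consistent couplings.

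The polytope has finitely many vertices. For small enough $\kappa_2>0$, every vertex that maximizes $J_0+\kappa_2^2J_1$ must maximize $J_0$. The optimal couplings are then exactly the maximizers of $J_1$ among consistent couplings. There are finitely many samples of size $n$, so one threshold for $\kappa_2$ works for all of them.

\paragraph{Step 3: the third block selects the row.}
Let $r>0$ be the total empirical frequency of the readers. For a consistent coupling,
\[
J_1=\E|sz_\rho+rz_\tau|^2=|s|^2+r^2+2r\,\E\operatorname{Re}(s\,z_{\rho-\tau}).
\]
By Lemma \ref{lem:name} and Step 1, this is maximal exactly when $\tau-\rho=g$ almost surely. In an optimal coupling, the readers' laws thus force $Z_c=U_{\rho+g,c}$ for every $c$. The dealer's law then gives $Z\sim\pi_A$.

The main block of $\bar X$ is $N^{-1/2}\sum_c\hat w_ce_{c,Z_c}$. Lemma \ref{lem:multi} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:erm}}

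\paragraph{Step 1: the population.}
Let $k$ be the smallest integer with $m=k^k\geq2n$, so that $k=O(\ln n/\ln\ln n)$. Proposition \ref{prop:system} gives an $(m,N,\delta)$-marginal system with $\delta=10^{-6}$ and, for large $n$,
\[
730N+4\leq\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)\leq d.
\]
Construct the measures $\mu_a$ of Section \ref{sec:force}, padded with zeros to dimension $d$. Put $\theta=\delta/16$. Choose $\kappa_1$ and then $\kappa_2$ so that Proposition \ref{prop:force} holds and $(N+2)\kappa_1^2+4\kappa_2^2\leq\theta^2$. The second and third blocks then have total norm at most $\theta$, and all vectors lie in the ball of radius $2$.

Give each question probability $p_a=1/(2m)$, and each of the other $N+1$ types probability $p_a=1/(2N+2)$. Let $P=\sum_ap_a\delta_{\mu_a}$ and $w_c=\sum_{a:c\in S_a}p_a$. Call a sample \emph{typical} if it is complete and $\hat w_c\geq w_c-\theta$ for every $c$. By Hoeffding's inequality and a union bound, a sample fails to be typical with probability at most
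\[
(N+1)e^{-n/(2N+2)}+2^{-n}+Ne^{-2n\theta^2}.
\]
Since $N=n^{o(1)}$, this is at most $1/n$ for large $n$.

\paragraph{Step 2: the excess risk.}
Fix a typical sample and any empirical barycenter $\hat\nu$. For strings $Z\in\Sigma^N$ and $Z^a\in\Sigma^{S_a}$,
\begin{equation}\label{eq:mismatch}
\frac1N\Big|\sum_c\hat w_ce_{c,Z_c}-\sum_{c\in S_a}e_{c,Z^a_c}\Big|^2
=\ell_a+\frac2N\sum_{c\in S_a}\hat w_c\1\{Z_c\neq Z^a_c\},
\end{equation}
where $\ell_a=\frac1N\big(|S_a|+\sum_c\hat w_c^2-2\sum_{c\in S_a}\hat w_c\big)$ does not depend on the strings.

As a comparator, let $\nu^\circ$ have main block $N^{-1/2}\sum_c\hat w_ce_{c,Z_c}$ with $Z\sim\pi_{[m]}$, and zero elsewhere. By (M1) and (M2), this $Z$ can be coupled with the symbols of any one type without disagreement. Hence $\ell(\nu^\circ,\mu_a)\leq\ell_a+\theta^2$ for every $a$.

On the other hand, take an optimal transport plan from $\hat\nu$ to $\mu_a$ and keep only the main block. By Proposition \ref{prop:force}, it couples $Z\sim\pi_A$ with the symbols $Z^a$ of type $a$. Using \eqref{eq:mismatch}, we obtain
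\begin{equation}\label{eq:excess}
\Ex_P(\hat\nu)\geq F_P(\hat\nu)-F_P(\nu^\circ)\geq\frac2N\sum_ap_a\sum_{c\in S_a}\hat w_c\,\mathbb P[Z_c\neq Z^a_c]-\theta^2.
\end{equation}
Since $|A|\leq n\leq m/2$, the unobserved questions have total probability at least $1/4$. So (M3) gives
\[
\sum_ap_a\sum_{c\in S_a}\mathbb P[Z_c\neq Z^a_c]\geq\frac{\delta N}4=4\theta N.
\]
Coordinate $c$ contributes at most $w_c$ to this sum. The coordinates with $w_c<2\theta$ thus contribute at most $2\theta N$ in total. All other coordinates have $\hat w_c\geq\theta$. Substituting in \eqref{eq:excess},
\[
\Ex_P(\hat\nu)\geq\frac2N\cdot\theta\cdot2\theta N-\theta^2=3\theta^2.
\]
Now halve all vectors. The measures lie in $\Y_d$, and every empirical barycenter of a typical sample has excess risk at least $3\theta^2/4$.

\paragraph{Step 3: smooth densities.}
Measures with smooth positive densities on $B_d$ are dense in $\Y_d$. Choose such measures $\mu_a^{(t)}\to\mu_a$ as $t\to\infty$, and let $P^{(t)}=\sum_ap_a\delta_{\mu_a^{(t)}}$. The population risks converge uniformly on $\Y_d$. So do the empirical risks for each fixed sample of types.

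We claim that, for large $t$, every empirical barycenter of every typical sample has excess risk at least $\theta^2/2$ under $P^{(t)}$. Suppose not. There are finitely many samples of types, so one typical sample violates the claim for infinitely many $t$. By compactness, a subsequence of the corresponding empirical barycenters converges. By uniform convergence, the limit is an empirical barycenter of that sample for the original measures, and its excess risk is at most $\theta^2/2$. This contradicts Step 2.

Finally, the barycenter of finitely many absolutely continuous measures is unique \cite{AC}. Taking $P^{(t)}$ for large $t$ proves the theorem with $c=\theta^2/2$. \qed

\end{document}
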